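\documentclass[british]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}\newfloat{algorithm}{htbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qh}{\widehat{\mathbb{Q}}^N}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Gev}{\mathcal{G}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\loc}[1]{\|#1\|_{\mathrm{loc}}}

\begin{document}
\title{Sequential Quasi-Monte Carlo in Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The advantage of SQMC (sequential quasi-Monte Carlo) over Monte Carlo fades as the dimension grows. We construct a variant, spectral SQMC, which replaces the Hilbert sort by a principal component analysis and builds its point set digit by digit. It has non-negative weights and estimates the likelihood without bias. We prove that, with $N$ simulations per time step, its root mean square error is $\bigO(N^{-r})$, uniformly in time, on an infinite-dimensional state space. The order $r>1$ is limited by the ranges $b_j$ of the coordinates, through $\sum_j b_j^{1/r}<\infty$. The overhead is $\bigO(N^{3+1/(2r-2)})$ operations per step.

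We assume that the signal is an irreducible chain made of a smoothing map and bounded additive noise, that the likelihoods are uniformly bounded above and below, and that the model and the test function are Gevrey smooth of order less than $r$. An inexact initial law adds an exponentially decaying term. No contraction or Doeblin condition is needed. The result covers the two-dimensional Navier--Stokes equations with bounded random kicks, at any viscosity, with Student observation errors and arbitrary data. For spatially smooth kicks, every polynomial rate can be attained.

Key-words: Data assimilation; Filter stability; Higher order quasi-Monte Carlo; Navier--Stokes equations; Particle filtering
\end{abstract}

\section{Introduction}

A particle filter with $N$ particles usually has an error of order $N^{-1/2}$. Gerber and Chopin (2015) showed that this can be lowered to $o(N^{-1/2})$ by sorting the particles along the Hilbert curve and moving them with a randomised quasi-Monte Carlo (QMC) point set. Their conclusion raises three issues: the rate of convergence, the behaviour over long times, and the dimension $d$ of the state. The last is the most serious. In their experiments the gain has vanished at $d=10$, and they set aside geophysical data assimilation, where the state is a discretised field. Yet a better rate is most valuable there, since each particle costs one solution of a partial differential equation.

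This paper treats the three issues together. We consider signals
\[
x_t=S(x_{t-1})+\xi_t
\]
in a Hilbert space, where $S$ is a smoothing map, such as the flow of a parabolic equation, and $\xi_t$ is a bounded noise. We construct a particle approximation $\Qh_t$ of the filter $\Q_t$ which, when started from the exact initial law, satisfies
\[
\sup_{t\ge0}\ \big\{\E|\Qh_t(\varphi)-\Q_t(\varphi)|^2\big\}^{1/2}\le CN^{-r}.
\]
This holds if the ranges of the coordinates satisfy $\sum_jb_j^{1/r}<\infty$, under the smoothness, irreducibility and boundedness assumptions of Section \ref{sub:ass}. The exponent is thus set by the decay of the coordinates, and their number plays no role. The constant does depend on the number of strongly active directions, and may be very large.

\subsection{SQMC and the dimension}

He and Owen (2016) obtained a mean square error $\bigO(N^{-1-2/d})$ for integration along the Hilbert curve, which suggested the same rate for SQMC. Li et al.\ (2022) proved the bound $\bigO(N^{-1-4/[d(d+4)]})$ for SQMC with a special point set, at a fixed time. For the related array-RQMC method, Du et al.\ (2026) obtain $\bigO(N^{-4/3})$ for product targets and additive test functions, with constants that may depend on the dimension and the horizon. Gerber (2025) gives an almost sure, time-uniform error bound for SQMC in a scalar linear Gaussian model, of order $N^{-1/2}$ up to logarithms; Del Moral and Gerber (2026) develop the underlying perturbation theory. We know of no published time-uniform rate faster than Monte Carlo for a particle filter in infinite dimension.

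\subsection{QMC in infinite dimension}

For a single integral against the uniform product measure, higher order digital nets reach the rate $N^{-r}$ under the summability condition above (Dick et al., 2014; Dick, Le Gia and Schwab, 2016). This extends to static Bayesian inversion (Dick, Gantner, Le Gia and Schwab, 2016), and sparse grids can do better still by using the symmetry of the measure (Zech and Schwab, 2020).

These rules apply to filtering if one integrates over the whole noise path, but the constants then grow with $t$. A recursive method must instead integrate against the current particle system, which has neither a product structure nor a density. Our first result, Theorem \ref{thm:step}, attains the rate $N^{-r}$ for every such system.

\subsection{A note on filter stability}

Time-uniform bounds usually rest on a Doeblin-type condition (Del Moral and Guionnet, 2001). In infinite dimension, the transition laws from two states may be mutually singular. Tong and van Handel (2014) proved qualitative filter stability for models of this kind. For randomly kicked equations, Jak\v{s}i\'c et al.\ (2015) and Martirosyan and Nersesyan (2020) studied Feynman--Kac semigroups with a fixed potential.

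We need more than this, for two reasons. The potentials change with the data. Moreover, we must control derivatives of all orders, although those of the iterated dynamics may grow exponentially in time. Our second result, Theorem \ref{thm:forget}, gives exponential forgetting with all derivatives, uniformly over sequences of potentials.

\subsection{Background, plan and notations}

Several of our ingredients are known. Reducing a particle system while preserving moments is the recombination of Litterer and Lyons (2012), applied to filtering by Lee and Lyons (2016). Hayakawa et al.\ (2022) recombine with respect to kernel eigenfunctions, and Lacoste-Julien et al.\ (2015) use kernel quadrature inside a filter. Our rounding lemma is the cube method of Deville and Till\'e (2004), with isotropic moves as in Lovett and Meka (2015). Unbiased rounding under exact constraints with a covariance bound appears in Bansal (2019); see Wang and Li (2026) for a sharp bound on unbiased sparsification. Our coefficient estimates follow Cohen et al.\ (2011) and Dick et al.\ (2014).

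On the dynamical side, using the noise on the low modes and the dissipation on the high ones is a standard device (Kuksin and Shirikyan, 2012). So is combining a gradient inequality with irreducibility (Hairer and Mattingly, 2008).

Section \ref{sec:algo} derives the algorithm and Section \ref{sec:conv} states the convergence results. Section \ref{sec:ext} covers the likelihood and smoothing, Section \ref{sec:ns} treats the Navier--Stokes equations, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

The state space is $H=\ell^2$; everything applies to $\R^d$ with finite sequences. We write $P_m$ for the projection on the first $m$ coordinates. We fix numbers $1<\gamma<r$ and $b_j>0$ with
\begin{equation}\label{eq:b}
\sum_{j\ge1}b_j^{1/r}<\infty,\qquad \X=\prod_{j\ge1}[-b_j,b_j].
\end{equation}
The box $\X$ is compact in $H$. For an open set $U$, the Gevrey class $\Gev(A,U)$ consists of the smooth functions whose Fr\'echet derivatives satisfy $\sup_U\|D^kf\|\le A^{k+1}k!^\gamma$ for all $k\ge0$. An analytic function belongs to such a class near any compact set. Since $\gamma>1$, so do suitable bump functions. The letter $C$ denotes constants that do not depend on $N$ or on time.

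\section{Spectral SQMC}\label{sec:algo}

\subsection{Formalisation}

Let $x_0\sim\Q_0$ and let $x_t=\Gamma(x_{t-1},\xi_t)$ be a Markov chain that stays in $\X$. The $\xi_t$ are independent copies of a vector $\xi\in\X$, whose coordinates are independent and have densities. We generate it as $\xi(v)=(F_j^{-1}(v_j))_j$, where $F_j$ is the distribution function of coordinate $j$ and $v$ has the uniform law $\lambda$ on $(0,1)^{\mathbb N}$. Given bounded weight functions $G_t>0$, set
\[
Z_t=\E\prod_{s=1}^tG_s(x_s),\qquad
\Q_t(\varphi)=\frac1{Z_t}\,\E\Big[\varphi(x_t)\prod_{s=1}^tG_s(x_s)\Big].
\]

As in SQMC, each iteration is a quadrature problem. Given weighted particles $\pi=\sum_iW^i\delta_{x^i}$, we must approximate the law
\[
\mu=\Big(\sum_iW^i\delta_i\Big)\otimes\lambda
\]
of an ancestor and a uniform vector. A function $f(x,\xi)$ is identified with $(i,v)\mapsto f(x^i,\xi(v))$. Algorithm \ref{alg:main} gives the outline. Throughout, $N=16n$ for an integer $n\ge2$.

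\begin{algorithm}
Start from a probability measure $\Qh_0$ with at most $N$ atoms, and $Z_0^N=1$. For $t\ge1$, with $\pi=\Qh_{t-1}$:
\begin{description}
\item[(a)] Compute the features of Section \ref{sub:feat}.
\item[(b)] Run Algorithms \ref{alg:mut} and \ref{alg:sel}. They return a probability measure $\hat\mu=\sum_lw_l\delta_{(i_l,v_l)}$ with at most $N$ atoms.
\item[(c)] Compute $x_t^l=\Gamma(x_{t-1}^{i_l},\xi(v_l))$ and normalised weights $W_t^l\propto w_lG_t(x_t^l)$.
\item[(d)] Set $\Qh_t=\sum_lW_t^l\delta_{x_t^l}$ and $Z_t^N=Z_{t-1}^N\sum_lw_lG_t(x_t^l)$.
\end{description}
\caption{Spectral SQMC}\label{alg:main}
\end{algorithm}

Unlike in SQMC, the point set depends on the particles and the weights $w_l$ are unequal. Only Step (c) evaluates $\Gamma$, and no derivative or transition density is evaluated.

\subsection{Features in place of the Hilbert sort}\label{sub:feat}

Let $\alpha,\beta$ range over the finitely supported sequences of non-negative integers. Put $T_\alpha(x)=\prod_jT_{\alpha_j}(x_j/b_j)$, where $T_k$ is the Chebyshev polynomial of degree $k$, so that $|T_\alpha|\le1$ on $\X$. Put $L_\beta=\bigotimes_jL_{j,\beta_j}$, where $(L_{j,k})_k$ are the orthonormal polynomials for the law of the $j$-th coordinate of $\xi$. With $q=\lfloor r\rfloor+1$, $\gamma'=(\gamma+r)/2$, $\bar\alpha_j=\min(\alpha_j,q)$ and $|\bar\alpha|=\sum_j\bar\alpha_j$, define
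\[
a_\alpha=|\bar\alpha|!^{\gamma'}\prod_{j:\alpha_j>0}\Big(\frac{b_j}{\alpha_j}\Big)^{\bar\alpha_j},
\qquad
\I=\big\{\alpha:\ a_\alpha^{1-1/r}\ge N^{1/2-r}\big\}.
\]
The set $\I$ is finite and is computed once.

At each iteration we diagonalise the operator
\[
u\mapsto\sum_{\alpha\in\I}a_\alpha^{2-1/r}\,\pi(T_\alpha u)\,T_\alpha\qquad\text{on }L^2(\pi).
\]
This is a weighted principal component analysis of the particles. Let $(\lambda_k,e_k)$ be its eigenpairs. The \emph{features} are the constant $1$ and the $n-1$ functions $e_k(x)L_\beta(\xi)$, $\beta\in\I$, with the largest values of $\lambda_ka_\beta^{2-1/r}$ (all of them, if there are fewer). Let $V$ be their span, and let $n_j$ be the number of features with $\beta_j>0$.

\subsection{Rounding under linear constraints}

Call a coordinate of $\theta\in[-1,1]^M$ \emph{free} if it differs from $\pm1$. Covariance matrices are compared in the positive semi-definite order $\preceq$.

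\begin{lem}\label{lem:round}
Let $k\ge1$, $\theta\in[-1,1]^{8k}$, and let $E\subset\R^{8k}$ be a subspace of codimension at most $k+1$. In $\bigO(k^3)$ operations one can draw $\theta'\in(\theta+E)\cap[-1,1]^{8k}$ with at most $3k$ free coordinates, such that $\E\theta'=\theta$ and $\mathrm{Cov}(\theta')\preceq4I$.
\end{lem}
See Section \ref{app:round} for the procedure and the proof.

\subsection{Building the point set}

We first choose the leading binary digits of the points. An \emph{item} $(w,i,D)$ consists of a weight, an ancestor and a dyadic box $D\subset(0,1)^{\mathbb N}$. It stands for $w$ times the uniform law on $\{i\}\times D$. Suppose the box of item $l$ is cut into halves $D_l^+$ and $D_l^-$. We write $\Delta_lf$ for half the difference between the averages of $f(i_l,\cdot)$ on $D_l^+$ and on $D_l^-$. Giving the halves the weights $w_l(1\pm\theta_l)/2$ changes the integral of $f$ by $w_l\theta_l\Delta_lf$. Algorithm \ref{alg:mut} makes these changes cancel for all features.

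\begin{algorithm}
Let $M_0=N\log N$. Share the weight $W^i$ of each ancestor equally between $\lceil M_0W^i\rceil$ items with box $(0,1)^{\mathbb N}$. For each $j$ with $n_j>0$, repeat $\lceil2r\log_2N\rceil$ times:
\begin{description}
\item[(a)] Cut every box in half along coordinate $j$, and set $\theta=0$.
\item[(b)] While $\theta$ has at least $8n_j$ free coordinates, form as many disjoint groups of $8n_j$ free coordinates as possible. Apply Lemma \ref{lem:round} independently to each group, preserving $\sum_lw_l\theta_l\Delta_l\phi$ for the $n_j$ features $\phi$ with $\beta_j>0$.
\item[(c)] Replace item $l$ by the items $(w_l(1\pm\theta_l)/2,\,i_l,\,D_l^\pm)$, and drop those of weight zero.
\end{description}
Finally, draw independently one uniform point $v_l$ in each box $D_l$.
\caption{Choice of the digits}\label{alg:mut}
\end{algorithm}

Let $\bar f$ be the conditional expectation of $f$, under $\mu$, given the ancestor and the digits chosen in Steps (a)--(c). Algorithm \ref{alg:sel} brings the number of points down to $N$ and preserves the integrals of the functions $\bar\phi$.

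\begin{algorithm}
While the number $M$ of points exceeds $N$:
\begin{description}
\item[(a)] Among the $\lfloor M/2\rfloor$ lightest points, form $\lfloor M/N\rfloor$ disjoint groups of size $8n$.
\item[(b)] Apply Lemma \ref{lem:round} independently to each group, from $\theta=0$, preserving $\sum_l\theta_l$ and $\sum_lw_l\theta_l\bar\phi(i_l,v_l)$ for all features $\phi$.
\item[(c)] Multiply these weights by $1+\theta_l$. In each group, delete exactly $n$ points with $\theta_l=-1$.
\end{description}
Return the remaining points of positive weight.
\caption{Selection}\label{alg:sel}
\end{algorithm}

Step (c) is always possible. If $k_-$ coordinates of a group equal $-1$ and $k_0\le3n$ are free, then $0=\sum_l\theta_l\ge8n-2k_--2k_0$, so $k_-\ge n$.

\subsection{Complexity}

We count operations on real numbers. A symmetric eigendecomposition of size $N$ costs $\bigO(N^3)$. A value of $T_k$, or an average of $L_{j,k}\circ F_j^{-1}$ over a dyadic interval, has unit cost. The trailing digits of $v_l$ are needed only for the surviving points, and drawing them is part of the simulation.

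One iteration then makes at most $N$ calls to $\Gamma$ and $G_t$, and $\bigO(N^{3+1/(2r-2)})$ other operations (Section \ref{app:cost}). This is close to the cubic linear algebra of an ensemble transform Kalman filter.

\section{Convergence study}\label{sec:conv}

The main result is Theorem \ref{thm:main}. It combines a bound for one iteration with a bound on the propagation of errors.

\subsection{Preliminary results: one iteration}

\begin{thm}\label{thm:step}
Let $\pi$ be any probability measure on $\X$ with at most $2N$ atoms. The output $\hat\mu$ of Steps (a) and (b) of Algorithm \ref{alg:main} is a probability measure with at most $N$ atoms, and $\E\hat\mu=\mu$. Moreover:
\begin{enumerate}
\item For every $f\in L^2(\mu)$, $\ \var\,\hat\mu(f)\le C\,\var_\mu(f)/N$.
\item If $f$ and its partial derivatives are continuous on $\X\times\X$, and those of total order $k$ are bounded by $A^{k+1}k!^\gamma$ for all $k\ge0$, then $\var\,\hat\mu(f)\le C_AN^{-2r}$.
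\end{enumerate}
The constant $C$ depends only on $(b,r,\gamma)$, and $C_A$ also on $A$.
\end{thm}
See Section \ref{app:step} for a proof. By the first part, an iteration loses at most a constant factor to Monte Carlo when smoothness fails. The exponent in the second part cannot be raised.

\begin{prop}\label{prop:lower}
Let $(b_j)$ be non-increasing and let $N$ be a power of two. There is a probability measure $\pi$ on $2N$ points of $\X$ with the following property. For any random signed measure $\hat\pi$ carried by at most $N$ of these points, some function $f(x)=\sum_{j\le2N}\pm x_j$ satisfies $\E|\hat\pi(f)-\pi(f)|^2\ge b_{2N}^2/2$.
\end{prop}
See Section \ref{app:lower}. For $b_j=\{j\log^2(j+1)\}^{-r}$, this lower bound is $N^{-2r}$ up to a logarithmic factor.

\subsection{Assumptions}\label{sub:ass}

Let $\U$ be the open $\delta_0$-neighbourhood of $\X$ in $H$, for some $\delta_0>0$, and let $A,\kappa\ge1$.

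\begin{description}
\item[A1 (noise).] $\Gamma(x,\xi)=S(x)+\xi$, and the density $\rho_j$ of the $j$-th coordinate of $\xi$ belongs to $\Gev(A_j,\R)$ for some $A_j$.
\item[A2 (smoothing).] The map $S:\U\to H$ is smooth. There are numbers $\epsilon_m\to0$ such that $\sup_\U\|D^k(I-P_m)S\|\le\epsilon_mA^kk!^\gamma$ for all $m\ge0$ and $k\ge1$.
\item[A3 (irreducibility).] There is a compact set $\A\subset\X$ with $S(\A)+\mathrm{supp}\,\xi\subset\A$. For each $\varepsilon>0$ there are $\ell\ge1$ and $c>0$ such that $\mathbb P(\|x_\ell-z\|<\varepsilon\mid x_0=x)\ge c$ for all $x,z\in\A$.
\item[A4 (weights).] For all $t$, $G_t\in\Gev(A,\U)$ and $\kappa^{-1}\le G_t\le1$ on $\A$.
\end{description}

There is no smallness condition: $S$ may expand finitely many directions by any amount, and $\kappa$ is arbitrary. Assumption A2 holds, for suitable $\delta_0$ and $A$, whenever $S$ is real analytic from $H$ into a Banach space that embeds compactly in $H$. Multiplying $G_t$ by a constant changes none of $\Q_t$, $\Qh_t$ and $Z_t^N/Z_t$, so A4 is needed only after such a rescaling.

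The constants below depend only on $(b,r,\gamma,\delta_0)$ and on the numbers that appear in A1--A4.

\subsection{Preliminary results: forgetting with all derivatives}

Put $K_tu(x)=\E[(G_tu)(S(x)+\xi)]$ for $x\in\A$, and $K_{s,t}=K_{s+1}\cdots K_t$, with $K_{t,t}$ the identity. By convention $G_s=1$ for $s\le0$.

\begin{thm}\label{thm:forget}
Under A1--A4 there are $A'<\infty$ and $\varrho\in(0,1)$ such that the following holds. Let $s\le t$, $\varphi\in\Gev(A,\U)$, $h=K_{s,t}1$ and $g=K_{s,t}\varphi$. Let $c$ lie between the minimum and the maximum of $g/h$ on $\A$. Then
\[
\frac{G_s\,h}{\min_\A h}\qquad\text{and}\qquad\frac{G_s\,(g-ch)}{\varrho^{\,t-s}\min_\A h}
\]
are restrictions to $\A$ of functions in $\Gev(A',H)$.
\end{thm}
See Section \ref{app:forget} for a proof. Taking $s=0$ shows that two filters started from any two laws on $\A$ satisfy
\begin{equation}\label{eq:stab}
|\Q_t(\varphi)-\Q_t'(\varphi)|\le A'\varrho^{\,t}.
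\end{equation}

The set $\A$ may be irregular, and we have no control of the semigroup outside it. The proof therefore does not differentiate $K_{s,t}\varphi$ itself. It builds new local extensions at each step, using only those values of the noise that keep the state close to $\A$.

\subsection{Time-uniform stochastic bound}

\begin{thm}\label{thm:main}
Assume \eqref{eq:b} and A1--A4, with $1<\gamma<r$. Let $\Q_0$ and $\Qh_0$ be carried by $\A$. Then, for all $N=16n\ge32$, $t\ge0$ and $\varphi\in\Gev(A,\U)$,
\[
\big\{\E|\Qh_t(\varphi)-\Q_t(\varphi)|^2\big\}^{1/2}\le CN^{-r}+A'\varrho^{\,t}.
\]
The second term is absent if $\Qh_0=\Q_0$, for instance if the initial state is known.
\end{thm}
See Section \ref{app:main} for a proof. If $\Q_0$ is a stationary law of the signal, one may first run $\bigO(\log N)$ iterations with $G_t=1$, which makes the second term $\bigO(N^{-r})$.

An accuracy $\varepsilon$ thus requires $\bigO(\varepsilon^{-1/r})$ simulations per time step, against order $\varepsilon^{-2}$ for Monte Carlo. For $r\ge2$ the overhead is $o(\varepsilon^{-2})$ as well.

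\section{Extensions}\label{sec:ext}

In this section $\Qh_0=\Q_0$. The proofs are in Section \ref{app:main}.

\subsection{Unbiased estimation of the likelihood, PMCMC}

\begin{cor}\label{cor:Z}
For every model of Section \ref{sec:algo}, $\E Z_t^N=Z_t$. Under the assumptions of Theorem \ref{thm:main},
\[
\var(Z_t^N/Z_t)\le(1+CN^{-2r})^t-1 .
\]
\end{cor}

Spectral SQMC may therefore be used within particle marginal Metropolis--Hastings (Andrieu et al., 2010) without changing the target distribution. For $T$ observations and a fixed parameter, $N=\bigO(T^{1/(2r)})$ particles keep the relative variance bounded. A standard particle filter typically needs $N$ of order $T$ (B\'erard et al., 2014).

\subsection{Smoothing}

\begin{cor}\label{cor:path}
Under the assumptions of Theorem \ref{thm:main}, draw a particle at time $T$ according to its weight and return its ancestral line. The law of this line is within $C\sqrt T\,N^{-r}$, in total variation, of the smoothing distribution of $x_{0:T}$.
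\end{cor}

Backward sampling requires a transition density, which may not exist here. Corollary \ref{cor:path} needs none.

\section{Example: the Navier--Stokes equations}\label{sec:ns}

Let $H$ be the space of divergence-free, mean-zero vector fields of Sobolev class $H^2$ on the torus $\R^2/2\pi\mathbb Z^2$. We identify it with $\ell^2$ through an orthonormal basis $(\psi_j)$ of Stokes eigenfunctions, ordered by eigenvalue. Let $S$ be the time-one map of
\[
\partial_tu+(u\cdot\nabla)u+\nabla p=\nu\Delta u,\qquad\nabla\cdot u=0 .
\]
The fluid starts from rest. It is kicked and observed at integer times:
\[
x_t=S(x_{t-1})+\sum_j\sigma_j\zeta_{t,j}\psi_j,\qquad y_t=\mathsf Ox_t+\eta_t .
\]
Here $\sigma_j>0$, and the $\zeta_{t,j}$ are independent with a common density. This density is Gevrey of order $\gamma$, and its support lies in $[-1,1]$ and contains $0$. The map $\mathsf O:H\to\R^{d_y}$ is bounded and linear; it may record the velocity at finitely many points. The errors $\eta_t$ have independent Student components, and $G_t$ is the likelihood of $y_t$.

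\begin{thm}\label{thm:ns}
Let $\nu>0$, $r>\gamma$ and $\sum_j\sigma_j^{1/r}<\infty$. Then \eqref{eq:b} and A1--A4 hold, after rescaling $G_t$, with $b_j=\sigma_j+Cj^{-2r}$ and with constants that do not depend on the data. Hence, for every real analytic $\varphi:H\to\R$,
\[
\sup_{y_1,y_2,\dots}\ \sup_{t\ge0}\ \big\{\E|\Qh_t(\varphi)-\Q_t(\varphi)|^2\big\}^{1/2}=\bigO(N^{-r}).
\]
If $\sigma_j$ decays faster than every power of $j$, any $r>\gamma$ may be chosen. For Gaussian observation errors, the same bound holds over data with $\sup_t|y_t|\le Y$, with a constant that depends on $Y$.
\end{thm}
See Section \ref{app:ns} for a proof. Admissible test functions include the velocity at a point, the energy and the enstrophy.

\section{Conclusion and future work}\label{sec:concl}

For smooth dissipative models, a particle filter can converge at a high polynomial rate in infinite dimension and at all times, while keeping non-negative weights and an unbiased likelihood.

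The result has limits. The constants are not explicit, and deteriorate when the viscosity decreases or the observations become more informative. The theorem is therefore compatible with the weight collapse described by Bengtsson et al.\ (2008). We assume that $S$ is evaluated exactly, and we have not tested the algorithm numerically. Proposition \ref{prop:lower} concerns one iteration, and is not a minimax bound for filtering. Natural next steps are to allow Gaussian forcing, to account for the error of the numerical solver, and to lower the overhead.

\section*{References}
{\small\setlength{\parindent}{0pt}

Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. \emph{Proc. STOC}.

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. \emph{IMS Collections} 2.

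B\'erard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.} 19.

Cohen, A., DeVore, R. and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs. \emph{Anal. Appl.} 9.

Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37.

Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika} 91.

DeVore, R. and Lorentz, G. (1993). \emph{Constructive Approximation}. Springer.

Dick, J., Gantner, R., Le Gia, Q. T. and Schwab, C. (2016). Higher order quasi-Monte Carlo integration for Bayesian estimation. arXiv:1602.07363.

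Dick, J., Kuo, F., Le Gia, Q. T., Nuyens, D. and Schwab, C. (2014). Higher order QMC Petrov--Galerkin discretization for affine parametric operator equations with random field inputs. \emph{SIAM J. Numer. Anal.} 52.

Dick, J., Le Gia, Q. T. and Schwab, C. (2016). Higher order quasi-Monte Carlo integration for holomorphic, parametric operator equations. \emph{SIAM/ASA J. Uncertain. Quantif.} 4.

Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis--Hastings. arXiv:2610.36431.

Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

Gerber, M. and Chopin, N. (2015). Sequential quasi-Monte Carlo. \emph{J. R. Stat. Soc. B} 77.

Hairer, M. and Mattingly, J. (2008). Spectral gaps in Wasserstein distances and the 2D stochastic Navier--Stokes equations. \emph{Ann. Probab.} 36.

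Hayakawa, S., Oberhauser, H. and Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. \emph{Proc. NeurIPS}.

He, Z. and Owen, A. (2016). Extensible grids: uniform sampling on a space filling curve. \emph{J. R. Stat. Soc. B} 78.

Jak\v{s}i\'c, V., Nersesyan, V., Pillet, C.-A. and Shirikyan, A. (2015). Large deviations from a stationary measure for a class of dissipative PDEs with random kicks. \emph{Comm. Pure Appl. Math.} 68.

Kuksin, S. and Shirikyan, A. (2012). \emph{Mathematics of Two-Dimensional Turbulence}. Cambridge University Press.

Lacoste-Julien, S., Lindsten, F. and Bach, F. (2015). Sequential kernel herding: Frank--Wolfe optimization for particle filtering. \emph{Proc. AISTATS}.

Lee, W. and Lyons, T. (2016). The adaptive patched cubature filter and its implementation. \emph{Commun. Math. Sci.} 14.

Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. \emph{Biometrika} 109.

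Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.} 22.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44.

Martirosyan, D. and Nersesyan, V. (2020). Multiplicative ergodic theorem for a non-irreducible random dynamical system. \emph{J. Differential Equations} 268.

Tong, X. and van Handel, R. (2014). Conditional ergodicity in infinite dimension. \emph{Ann. Probab.} 42.

Wang, Z. and Li, M. (2026). Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247.

Zech, J. and Schwab, C. (2020). Convergence rates of high dimensional Smolyak quadrature. \emph{ESAIM Math. Model. Numer. Anal.} 54.
\par}

\appendix
\section{Proofs}

\subsection{Rounding: proof of Lemma \ref{lem:round}}\label{app:round}

Repeat the following move while more than $3k$ coordinates are free. The vectors of $E$ that vanish on the non-free coordinates form a space of dimension at least $2k$. Let $(u_l)$ be an orthonormal basis of this space and $\Pi$ the orthogonal projection on it. Let $s_l^\pm>0$ be the largest numbers such that $\theta\pm s_l^\pm u_l\in[-1,1]^{8k}$. Pick $l$ with probability $\tau/(s_l^+s_l^-)$, where $\tau$ is the normalising constant. Then move to $\theta\pm s_l^\pm u_l$ with probability $s_l^\mp/(s_l^++s_l^-)$.

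The move has conditional mean zero and conditional covariance $\tau\Pi$, and it makes at least one more coordinate non-free. Summing over the moves,
\[
\mathrm{Cov}(\theta')=\E\sum\tau\Pi\preceq\Big(\E\sum\tau\Big)I,
\qquad
2k\,\E\sum\tau\le\mathrm{tr}\,\mathrm{Cov}(\theta')\le8k .
\]
Hence $\mathrm{Cov}(\theta')\preceq4I$. There are at most $5k$ moves. Computing the $s_l^\pm$ costs $\bigO(k^2)$, and so does updating the basis by a Householder reflection when a coordinate ceases to be free. \qed

\subsection{One iteration: Theorem \ref{thm:step} and Proposition \ref{prop:lower}}

\subsubsection{Preliminary calculation and operation count}\label{app:cost}

For every $B\ge1$,
\begin{equation}\label{eq:sum}
\sum_\alpha\big(B^{|\bar\alpha|}a_\alpha\big)^{1/r}<\infty .
\end{equation}
To see this, sum first over the $\alpha$ with a given $\bar\alpha$. Since $q>r$, the result is at most $|\bar\alpha|!^{\gamma'/r}\prod_j(Cb_j^{1/r})^{\bar\alpha_j}$. Each $\bar\alpha$ with $|\bar\alpha|=k$ can be identified with a $k$-element subset of $\mathbb N\times\{1,\dots,q\}$. The whole sum is thus at most $\sum_kk!^{\gamma'/r-1}(qC\sum_jb_j^{1/r})^k$, which is finite because $\gamma'<r$.

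From \eqref{eq:sum} and the definition of $\I$,
\begin{equation}\label{eq:I}
\sum_{\alpha\notin\I}a_\alpha\le CN^{1/2-r},\qquad|\I|\le CN^{1+1/(2r-2)},\qquad\max_{\alpha\in\I}|\bar\alpha|\le C\log N .
\end{equation}
The last bound uses $2^{|\bar\alpha|}a_\alpha\le C$. It implies $\sum_jn_j\le CN\log N$.

In Algorithm \ref{alg:mut}, a cut along coordinate $j$ adds fewer than $8n_j$ items. The number of items therefore never exceeds $M_1=CN\log^2N$. Each pass of the loop in Step (b) removes at least $5/16$ of the free coordinates. So there are at most $C\log N$ passes, and a cut costs $\bigO(M_1n_j^2+M_1n_j\log N)$. Since $n_j\le n$, all the cuts cost $\bigO(N^3\log^4N)$.

Each pass of Algorithm \ref{alg:sel} deletes $n\lfloor M/N\rfloor\ge M/32$ points, so this algorithm costs $\bigO(M_1N^2)$. The features cost $\bigO(N^2|\I|+N^3)$. The total is $\bigO(N^{3+1/(2r-2)})$.

\subsubsection{Proof of Theorem \ref{thm:step}}\label{app:step}

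Norms in this subsection are those of $L^2(\mu)$.

\paragraph{Unbiasedness and exactness.}
Initially the items represent $\mu$. Every later operation preserves the conditional mean of the represented measure, so $\E\hat\mu=\mu$.

A cut along coordinate $j$ preserves the integral of each feature $\phi$: either $\beta_j>0$ and this is imposed, or $\Delta_l\phi=0$ for all $l$. After the last cut, $\phi$ and $\bar\phi$ have the same integral. Drawing the points does not change the integral of $\bar\phi$, and neither does Algorithm \ref{alg:sel}. Hence
\begin{equation}\label{eq:exact}
\hat\mu(\bar p)=\mu(\bar p)\quad\text{almost surely, for all }p\in V.
\end{equation}
In particular $\hat\mu$ has mass one.

\paragraph{Variance.}
We claim that
\begin{equation}\label{eq:var}
\var\,\hat\mu(u)\le C\|u\|^2/N\qquad\text{for all }u\in L^2(\mu).
\end{equation}
The successive integrals of $u$ form a martingale, so we may add the expected conditional variances of the operations.

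Let $\mu^{(k)}$ be the measure represented after $k$ cuts. Let $u_k$ be the conditional expectation of $u$ given the ancestor and the first $k$ chosen digits. On the box of item $l$ we have $(u_{k+1}-u_k)^2=(\Delta_lu)^2$. During Algorithm \ref{alg:mut} all weights are at most $1/M_0$. Each pass adds at most $4I$ to the covariance of $\theta$, so the conditional variance due to cut $k+1$ is at most
\[
C\log N\sum_lw_l^2(\Delta_lu)^2\le\frac CN\,\mu^{(k)}\big((u_{k+1}-u_k)^2\big).
\]
Since $\E\mu^{(k)}=\mu$ and $\sum_k\|u_{k+1}-u_k\|^2\le\|u\|^2$, the cuts contribute at most $C\|u\|^2/N$. Drawing the points contributes at most $\|u\|^2/M_0$.

In a pass of Algorithm \ref{alg:sel} with $M$ points, the weights that change are at most $2/M$. The conditional variance is thus at most $8/M$ times the current integral of $u^2$. Given the output of Algorithm \ref{alg:mut}, this integral is a martingale and the successive values of $M$ are deterministic. They exceed $N$, and each is at most $31/32$ times the previous one. Selection therefore contributes at most $256\|u\|^2/N$. This proves \eqref{eq:var}, and Part 1 follows by taking $u=f-\mu(f)$.

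\paragraph{Expansion of a smooth function.}
Let $u$ be smooth on $[-b,b]$, $k\ge1$ and $\bar k=\min(k,q)$. There is a polynomial of degree less than $k$ within $C_q(b/k)^{\bar k}\|u^{(\bar k)}\|_\infty$ of $u$. This is Taylor's formula for $k\le q$, and Jackson's theorem for $k>q$ (DeVore and Lorentz, 1993, Chapter 7). By orthogonality, the same quantity bounds the $k$-th coefficient of $u$ in the orthonormal polynomials of any probability measure on $[-b,b]$.

Let $f$ be as in Part 2, and let $f_{\alpha\beta}$ be its coefficient on $T_\alpha L_\beta$. Apply the bound above in each variable in turn, with the arcsine law for the coordinates of $x$. With $k=|\bar\alpha|$ and $l=|\bar\beta|$, this gives
\[
|f_{\alpha\beta}|\le(CA)^{k+l+1}\frac{(k+l)!^\gamma}{(k!\,l!)^{\gamma'}}\,a_\alpha a_\beta\le C_A\,a_\alpha a_\beta ,
\]
because $(k+l)!\le2^{k+l}k!\,l!$ and $\gamma<\gamma'$.

For each $\beta$, the continuous function $x\mapsto\E[f(x,\xi)L_\beta(\xi)]$ has absolutely summable Chebyshev coefficients. It therefore equals its series at every point of $\X$. Hence $f=\sum f_{\alpha\beta}T_\alpha L_\beta$ in $L^2(\mu)$, whatever $\pi$ is. Let $f^\I$ be the part of this sum with $\alpha,\beta\in\I$. As $\|T_\alpha L_\beta\|\le1$, \eqref{eq:I} gives $\|f-f^\I\|\le C_AN^{1/2-r}$.

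\paragraph{Distance to the features.}
Define $\mathsf F:\R^{\I\times\I}\to L^2(\mu)$ by
\[
\mathsf Fz=\sum_{\alpha,\beta\in\I}z_{\alpha\beta}\,(a_\alpha a_\beta)^{1-1/(2r)}\,T_\alpha L_\beta .
\]
Then $f^\I=\mathsf Fz$ for some $z$ with $|z|^2\le C_A\sum(a_\alpha a_\beta)^{1/r}\le C_A$. The eigenvalues $\omega_1\ge\omega_2\ge\cdots$ of $\mathsf F\mathsf F^*$ are the numbers $\lambda_ka_\beta^{2-1/r}$, followed by zeros, and $V$ contains the leading eigenfunctions. Thus $\mathrm{dist}(f^\I,V)^2\le C_A\,\omega_n$.

By \eqref{eq:sum}, the $i$-th largest of the products $a_\alpha a_\beta$ is at most $Ci^{-r}$. For any $k\ge1$, the operator $\mathsf F\mathsf F^*$ is therefore the sum of an operator of rank at most $k$ and a positive semi-definite operator of trace at most $C\sum_{i>k}i^{1-2r}\le Ck^{2-2r}$. Hence $\omega_{2k}\le Ck^{1-2r}$. We conclude that some $p\in V$ satisfies
\[
\|f-p\|\le C_AN^{1/2-r}.
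\]

\paragraph{Conclusion.}
Let $f'$ be the conditional expectation of $f$ given the ancestor and the coordinates $v_j$ with $n_j>0$. Since $p$ depends only on these, $\|f-f'\|\le\|f-p\|$.

Each such coordinate is cut into at least $N^{2r}$ equal intervals. The lengths of their images under $F_j^{-1}$ add up to at most $2b_j$, so the root mean square length is at most $2b_jN^{-r}$. As $f'$ is $A^2$-Lipschitz in each coordinate of $\xi$, we get $\|f'-\bar f\|\le2A^2N^{-r}\sum_jb_j$. Therefore
\[
\|f-\bar p\|\le\|f-f'\|+\|f'-\bar f\|+\|\bar f-\bar p\|\le C_AN^{1/2-r}.
\]
By \eqref{eq:exact} and \eqref{eq:var}, $\var\,\hat\mu(f)=\var\,\hat\mu(f-\bar p)\le C_AN^{-2r}$. \qed

\subsubsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $\mathsf H$ be a Hadamard matrix of order $2N$. Put $x^i_j=b_j\mathsf H_{ij}$ for $j\le2N$ and $x^i_j=0$ otherwise, and let $\pi$ be uniform on these points. The vector $e$ of the weights of $\hat\pi-\pi$ has at least $N$ entries equal to $-1/(2N)$. The average of the squared error over all choices of signs in $f$ is
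\[
\sum_{j\le2N}b_j^2(\mathsf H^Te)_j^2\ge2Nb_{2N}^2|e|^2\ge b_{2N}^2/2 .
\]
Take expectations and choose the worst signs. \qed

\subsection{Forgetting: proof of Theorem \ref{thm:forget}}\label{app:forget}

\subsubsection{A local Gevrey norm}

For a smooth map $u$ on an open set $U$, put
\[
[u]_{R,U}=\sum_{k\ge1}\frac{R^k}{k!^\gamma}\sup_U\|D^ku\|,\qquad\|u\|_{R,U}=\sup_U|u|+[u]_{R,U}.
\]
We use two standard rules:
\begin{equation}\label{eq:rules}
\|uu'\|_{R,U}\le\|u\|_{R,U}\|u'\|_{R,U};\qquad
[u\circ F]_{R,U}\le[u]_{R',U'}\ \text{ if }F(U)\subset U',\ [F]_{R,U}\le R'.
\end{equation}
The first follows from Leibniz's formula. The second follows from Fa\`a di Bruno's bound
\[
\frac{\|D^k(u\circ F)\|}{k!}\le\sum_{l\ge1}\frac{\|D^lu\|}{l!}\sum_{\substack{k_1+\dots+k_l=k\\k_i\ge1}}\ \prod_i\frac{\|D^{k_i}F\|}{k_i!}
\]
and the inequality $l!\,k_1!\cdots k_l!\le k!$.

We now fix the parameters, in order. Let $\vartheta=1/(16\kappa)$. Choose $m\ge1$ with $2A\epsilon_m\le\vartheta$. Write $P=P_m$, and let $\rho=\rho_1\otimes\dots\otimes\rho_m$ be the density of $P\xi$. By A2, for all $R\le1/(2A)$,
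\begin{equation}\label{eq:contr}
[(I-P)S]_{R,\U}\le\vartheta R .
\end{equation}
Put $\delta=\vartheta R$. For $u$ smooth on an open ball $B$ with centre $z$ and radius $\delta$, the mean value theorem gives $\sup_B|u|\le|u(z)|+\vartheta[u]_{R,B}$. Hence
\begin{equation}\label{eq:centre}
\|u\|_{R,B}\le|u(z)|+2[u]_{R,B},\qquad\|u\|_{\vartheta R,B}\le|u(z)|+2\vartheta[u]_{R,B}.
\end{equation}

Fix $R\le1/(2A)$ so small that $\delta\le\delta_0$ and that, for every such ball centred in $\A$ and every $t$,
\begin{equation}\label{eq:two}
\|G_t\|_{R,B}\le2,\qquad\int_{\R^m}\big\|\rho(y-PS(\cdot))\big\|_{R,B}\,dy\le2 .
\end{equation}
This is possible by \eqref{eq:rules} and \eqref{eq:centre}. Indeed, for small $R$ the first norm is at most $1+CR$. The integrand is at most $\rho(y-PS(z))+CR$, and it vanishes outside a set of bounded volume because $\rho$ has compact support.

Choose a maximal $\delta/2$-separated set $\{z_i\}\subset\A$. Its size is bounded in terms of $\delta$ and $b$, and each point of $\A$ is within $\delta/2$ of some $z_i$. Let $B_i$ be the open ball with centre $z_i$ and radius $\delta$. For $u:\A\to\R$, define
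\[
\loc u=\inf\Big\{\max_i\|u_i\|_{R,B_i}:\ u_i\text{ smooth on }B_i,\ u_i=u\text{ on }\A\cap B_i\Big\}.
\]
From now on $\|\cdot\|_\infty$ is the supremum over $\A$. Clearly $\|u\|_\infty\le\loc u$, $\loc1=1$ and $\loc{G_tu}\le2\loc u$.

\subsubsection{Three lemmas}

\begin{lem}\label{lem:LY}
For all $t$ and $u$, $\ \loc{K_tu}\le4\|u\|_\infty+(2\kappa)^{-1}\loc u$.
\end{lem}

\begin{proof}
Let $(u_l)$ be local extensions of $u$, and fix $i$. Put $\zeta=(I-P)\xi$ and $F_{y,\zeta}(x)=y+\zeta+(I-P)S(x)$ for $y\in\R^m$. For $x\in\A$,
\[
K_tu(x)=\E\int\rho(y-PS(x))\,(G_tu)(F_{y,\zeta}(x))\,dy .
\]
Let $\Omega$ be the set of pairs $(y,\zeta)$ such that $\|F_{y,\zeta}(z_i)-z_l\|<3\delta/4$ for some $l$, and let $l(y,\zeta)$ be the first such index. By \eqref{eq:contr}, $\|F_{y,\zeta}(x)-F_{y,\zeta}(z_i)\|\le\delta/16$ on $B_i$. So, on $\Omega$, the map $F_{y,\zeta}$ sends $B_i$ into $B_{l(y,\zeta)}$. We may therefore define, for $x\in B_i$,
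\[
u_i'(x)=\E\int\mathbf 1_\Omega(y,\zeta)\,\rho(y-PS(x))\,\big(G_tu_{l(y,\zeta)}\big)(F_{y,\zeta}(x))\,dy .
\]

Suppose that $x\in\A\cap B_i$, that $\rho(y-PS(x))>0$, and that $\zeta$ is in the support of its law. Then $F_{y,\zeta}(x)\in\A$ by A3. This point is within $\delta/2$ of some $z_l$, so $(y,\zeta)\in\Omega$. Hence $u_i'=K_tu$ on $\A\cap B_i$.

Neither $\Omega$ nor $l(y,\zeta)$ depends on $x$, so we may differentiate under the integral. By \eqref{eq:rules}--\eqref{eq:two},
\[
\|u_i'\|_{R,B_i}\le2\max_l\|G_tu_l\|_{\vartheta R,B_l}\le4\max_l\|u_l\|_{\vartheta R,B_l}\le4\|u\|_\infty+8\vartheta\max_l\|u_l\|_{R,B_l}.
\]
Since $8\vartheta=(2\kappa)^{-1}$, the lemma follows.
\end{proof}

Iterating, any sequence with $u_{s-1}=K_su_s$ satisfies
\begin{equation}\label{eq:iter}
\loc{u_s}\le4\sum_{j=1}^k(2\kappa)^{1-j}\|u_{s+j}\|_\infty+(2\kappa)^{-k}\loc{u_{s+k}} .
\end{equation}

\begin{lem}\label{lem:minor}
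For each $\Lambda\ge1$ there are $\ell\ge1$ and $c_0\in(0,1]$ with the following property. If $u\ge0$ and $\loc u\le\Lambda\|u\|_\infty$, then $K_{s-k,s}u\ge c_0\kappa^{-k}\|u\|_\infty$ on $\A$, for all $s$ and all $k\ge\ell$.
\end{lem}

\begin{proof}
Two points of $\A$ at distance less than $\delta/2$ lie in a common ball $B_i$. So $|u(x)-u(x')|\le\loc u\,\|x-x'\|/R$ for such points. Hence $u\ge\|u\|_\infty/2$ within distance $\varepsilon=\min\{\delta/2,R/(2\Lambda)\}$ of a maximiser. Apply A3 to the last $\ell$ steps, and use $G_t\ge1/\kappa$.
\end{proof}

\begin{lem}\label{lem:glue}
There is $A''$ such that every $u$ with $\loc u\le1$ is the restriction to $\A$ of a function in $\Gev(A'',H)$.
\end{lem}

\begin{proof}
Take local extensions $u_i$ of norm at most $2$. Let $\chi:\R\to[0,1]$ be Gevrey of order $\gamma$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\chi_i(x)=\chi(\|x-z_i\|^2/\delta^2)$. The function $\sum_iu_i\chi_i\prod_{l<i}(1-\chi_l)$ is smooth on $H$. It equals $u$ on $\A$, because some $\chi_i$ equals $1$ at each point of $\A$. By \eqref{eq:rules}, its norm $\|\cdot\|_{R',H}$ is at most $C$, for some $R'>0$ and $C$ that do not depend on $u$.
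\end{proof}

\subsubsection{A Harnack inequality}

Fix $t$. For integers $s\le t$ put $h_s=K_{s,t}1$, and let $\underline h_s$ and $\overline h_s$ be its minimum and maximum on $\A$. By A4,
\begin{equation}\label{eq:mono}
\overline h_{s-1}\le\overline h_s,\qquad\underline h_{s-1}\ge\underline h_s/\kappa .
\end{equation}
We claim that, for a constant $C_1$,
\begin{equation}\label{eq:harnack}
\loc{h_s}\le C_1\,\underline h_s\qquad\text{for all }s\le t .
\end{equation}

Let $h_s^*=\max_{0\le k\le t-s}\kappa^{-k}\,\overline h_{s+k}$. By \eqref{eq:iter} with $k=t-s$, we have $\loc{h_s}\le9\kappa h_s^*$.

Let $k$ attain the maximum that defines $h_s^*$, and put $s'=s+k$. Then $h_{s'}^*=\overline h_{s'}$, so Lemma \ref{lem:minor} applies to $h_{s'}$ with $\Lambda=9\kappa$. Going back $k+\ell$ steps gives
\[
\underline h_{s-\ell}\ge c_0\kappa^{-k-\ell}\,\overline h_{s'}=c_0\kappa^{-\ell}h_s^* .
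\]
By \eqref{eq:mono}, $h_{s-\ell}^*\le h_s^*$. This proves \eqref{eq:harnack} at all times up to $t-\ell$, with $C_1=9\kappa^{\ell+1}/c_0$. At the remaining times it follows from $h_s^*\le1$ and $\underline h_s\ge\kappa^{-\ell}$.

Together, \eqref{eq:mono} and \eqref{eq:harnack} yield
\begin{equation}\label{eq:growth}
\overline h_{s+j}\le C_1\kappa^j\,\overline h_s,\qquad0\le j\le t-s .
\end{equation}

\subsubsection{End of the proof}

Let $g_s=K_{s,t}\varphi$ and $\Lambda=32\kappa C_1$. Call a closed interval $J$, of length $|J|$, a \emph{bracket} at time $s$ if it contains the range of $g_s/h_s$ and
\[
\loc{g_s-ch_s}\le\Lambda|J|\,\overline h_s\qquad\text{for all }c\in J .
\]
Since $h_t=1$ and $\loc\varphi\le2A$, the interval $[-2A,2A]$ is a bracket at time $t$.

Let $J=[c_-,c_+]$ be a bracket at time $s$. By positivity, $J$ contains the range of $g_{s'}/h_{s'}$ for all $s'\le s$. Thus $\|g_{s'}-ch_{s'}\|_\infty\le|J|\,\overline h_{s'}$ for $c\in J$. Then \eqref{eq:iter} and \eqref{eq:growth} give, for all $k\ge0$ and $c\in J$,
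\begin{equation}\label{eq:prop}
\loc{g_{s-k}-ch_{s-k}}\le\big(\tfrac14+2^{-k}C_1\big)\Lambda|J|\,\overline h_{s-k}.
\end{equation}

Take $\ell$ and $c_0$ from Lemma \ref{lem:minor} with parameter $2\Lambda$. Fix $k\ge\ell$ with $2^{-k}C_1\le1/4$, and put $\varepsilon_0=c_0\kappa^{-k}/2\le1/2$. The functions $g_s-c_-h_s$ and $c_+h_s-g_s$ are non-negative and add up to $|J|h_s$. One of them, say $u$, has $\|u\|_\infty\ge|J|\,\overline h_s/2$, and so $\loc u\le2\Lambda\|u\|_\infty$. By Lemma \ref{lem:minor} and \eqref{eq:mono},
\[
K_{s-k,s}u\ge\varepsilon_0|J|\,\overline h_s\ge\varepsilon_0|J|\,h_{s-k}.
\]
The range of $g_{s-k}/h_{s-k}$ therefore lies in a subinterval $J'\subset J$ of length $(1-\varepsilon_0)|J|\ge|J|/2$. By \eqref{eq:prop}, $J'$ is a bracket at time $s-k$.

By induction there is a bracket of length $4A(1-\varepsilon_0)^j$ at each time $t-jk$. For the times in between we use \eqref{eq:prop}. With $\varrho=(1-\varepsilon_0)^{1/k}$ and \eqref{eq:harnack}, we obtain
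\[
\loc{g_s-ch_s}\le C\varrho^{\,t-s}\,\underline h_s
\]
for all $s\le t$ and all $c$ between the extreme values of $g_s/h_s$. The theorem follows from this bound, \eqref{eq:harnack}, the inequality $\loc{G_su}\le2\loc u$ and Lemma \ref{lem:glue}. \qed

\subsection{Stochastic bounds: Theorem \ref{thm:main} and its corollaries}\label{app:main}

Keep the notations $g_s$ and $h_s$. Let $\mu_s$ and $\hat\mu_s$ be the measures of iteration $s$, and let $\mathcal F_{s-1}$ be the $\sigma$-algebra generated by the earlier iterations. By A3 the particles stay in $\A$. For $u:\A\to\R$ put $u^\sharp(x,\xi)=(G_su)(S(x)+\xi)$. Then
\[
\mu_s(u^\sharp)=\Qh_{s-1}(K_su),\qquad\Qh_s(u)=\hat\mu_s(u^\sharp)/\hat\mu_s(1^\sharp).
\]
Suppose that $G_su$ extends to a function in $\Gev(A',H)$. By A2 and \eqref{eq:rules}, $u^\sharp$ then agrees $\mu_s$-almost everywhere with a function covered by Part 2 of Theorem \ref{thm:step}. For such a $u$, which may depend on $\mathcal F_{s-1}$,
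\begin{equation}\label{eq:local}
\var\big(\hat\mu_s(u^\sharp)\mid\mathcal F_{s-1}\big)\le CN^{-2r}.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:main}.}
Let $c_s=\Qh_s(g_s)/\Qh_s(h_s)$, so that $c_t=\Qh_t(\varphi)$. For $1\le s\le t$,
\[
c_s-c_{s-1}=\frac{\hat\mu_s\big((g_s-c_{s-1}h_s)^\sharp\big)}{\hat\mu_s(h_s^\sharp)},
\qquad
c_{s-1}=\frac{\mu_s(g_s^\sharp)}{\mu_s(h_s^\sharp)} .
\]
Thus $c_{s-1}$ lies between the extreme values of $g_s/h_s$, and the first numerator has conditional mean zero. Its denominator is at least $\underline h_s/\kappa$, because $\hat\mu_s$ is a probability measure. Theorem \ref{thm:forget} and \eqref{eq:local} give
\[
\{\E(c_s-c_{s-1})^2\}^{1/2}\le C\varrho^{\,t-s}N^{-r}.
\]
Sum over $s$. Finally, $c_0$ is the value at $\varphi$ of the exact filter at time $t$ started from $\Qh_0$. It equals $\Q_t(\varphi)$ if $\Qh_0=\Q_0$, and otherwise \eqref{eq:stab} applies. \qed

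\paragraph{Proof of Corollary \ref{cor:Z}.}
Let $\Qh_{0:t}$ be the weighted empirical law of the ancestral lines, and let $\Q_{0:t}$ be the smoothing distribution. In any model of Section \ref{sec:algo} we have $\E[\hat\mu_s\mid\mathcal F_{s-1}]=\mu_s$, as measures on ancestors and uniform vectors. By induction on $t$,
\begin{equation}\label{eq:unb}
\E\big[Z_t^N\,\Qh_{0:t}\big]=Z_t\,\Q_{0:t}.
\end{equation}
In particular $\E Z_t^N=Z_t$.

Now put $Y_s=Z_s^N\Qh_s(h_s)$. Then $Y_0=Z_t$, $Y_t=Z_t^N$ and $Y_s/Y_{s-1}=\hat\mu_s(h_s^\sharp)/\mu_s(h_s^\sharp)$. This ratio has conditional mean one. By Theorem \ref{thm:forget} and \eqref{eq:local}, its conditional variance is at most $CN^{-2r}$. Hence $\E Y_s^2\le(1+CN^{-2r})\E Y_{s-1}^2$. \qed

\paragraph{Proof of Corollary \ref{cor:path}.}
The returned line has law $\E\Qh_{0:T}$. By \eqref{eq:unb}, its distance to $\Q_{0:T}$ is at most $\E|Z_T^N/Z_T-1|$. If $TN^{-2r}\le1$, Corollary \ref{cor:Z} bounds this by $C\sqrt T\,N^{-r}$. Otherwise the claim is trivial. \qed

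\subsection{Navier--Stokes: proof of Theorem \ref{thm:ns}}\label{app:ns}

We use three classical facts about the unforced equations on the two-dimensional torus (see Kuksin and Shirikyan, 2012, Chapter 2).
\begin{enumerate}
\item[(i)] Each $u_0\in H$ gives a unique solution $u\in C([0,1];H)$.
\item[(ii)] $\|S(u_0)\|_{L^2}\le e^{-\nu}\|u_0\|_{L^2}$.
\item[(iii)] For every $k$, $S$ maps sets that are bounded in $L^2$ to sets that are bounded in $H^k$.
\end{enumerate}

\paragraph{The box and A1.}
Let $\A_0=\{0\}$ and $\A_{k+1}=S(\A_k)+\mathrm{supp}\,\xi$. These sets increase, since $S(0)=0\in\mathrm{supp}\,\xi$. Let $\A$ be the closure of their union. By (ii), $\A$ is bounded in $L^2$. The Stokes eigenvalues grow linearly in $j$, so by (iii) the $j$-th coordinate is at most $Cj^{-2r}$ in absolute value on $S(\A)$. Hence $\A\subset\X$ for $b_j=\sigma_j+Cj^{-2r}$. Thus $\A$ is compact, and \eqref{eq:b} and A1 hold.

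\paragraph{Assumption A2.}
Let $\mathsf B(u,u')$ be the Leray projection of $(u\cdot\nabla)u'$. It is bounded from $H\times H$ to $H^1$. The solution is the zero, in $C([0,1];H)$, of
\[
\Phi(u_0,u)(t)=u(t)-e^{\nu t\Delta}u_0+\int_0^te^{\nu(t-s)\Delta}\,\mathsf B(u(s),u(s))\,ds .
\]
The heat semigroup maps $H^1$ to $H^{1+a}$ with norm at most $Ct^{-a/2}$. Taking $a=1$ shows that $\Phi$ is a continuous polynomial map. Its derivative in $u$ is the identity plus a Volterra operator whose kernel is bounded by $C(t-s)^{-1/2}$. This operator is a strict contraction in the norm $\sup_te^{-\omega t}\|u(t)\|$ for large $\omega$, so the derivative is invertible. By (i) and the analytic implicit function theorem, $u_0\mapsto u$ is real analytic on $H$.

Taking $a=3/2$ shows that $u(1)$ is a continuous polynomial function of $(u_0,u)$ with values in $H^{5/2}$. So $S:H\to H^{5/2}$ is real analytic. By compactness of $\X$, its $k$-th derivative is bounded by $CA^kk!$ on some neighbourhood $\U$. The norm of $I-P_m$ from $H^{5/2}$ to $H$ tends to zero, which gives A2.

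\paragraph{Assumption A3.}
We use the usual controllability argument (see Jak\v{s}i\'c et al., 2015). The set $\A$ is invariant because $S$ is continuous. Fix $\varepsilon>0$. By compactness, some $\A_k$ is $\varepsilon/4$-dense in $\A$. By (ii), the iterates $S^l(x)$ tend to $0$ in $L^2$, uniformly on $\A$. They stay in the compact set $\A$, so they also tend to $0$ uniformly in $H$.

After a fixed number of steps, the state is a uniformly continuous function of the initial point in $\A$ and of the kicks in $\mathrm{supp}\,\xi$. There is therefore an $l$ with the following property. For all $x,z\in\A$, a sequence of $l$ zero kicks followed by $k$ suitable kicks leads from $x$ to within $\varepsilon/2$ of $z$. For some $\varepsilon'>0$, independent of $x$ and $z$, all kicks within $\varepsilon'$ of these lead to a distance less than $\varepsilon$. Finally, $\mathbb P(\|\xi-\xi'\|<\varepsilon')$ is bounded away from zero as $\xi'$ ranges over the compact set $\mathrm{supp}\,\xi$. This gives A3 with $\ell=l+k$.

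\paragraph{Assumption A4.}
The logarithm of a Student density extends holomorphically to a strip around the real axis, and its derivative is bounded there. Hence $\log G_t-\log G_t(0)$ is holomorphic and bounded on a fixed complex neighbourhood of $\U$, uniformly in $y_t$. After dividing $G_t$ by its maximum on $\A$, Cauchy's estimates give A4. For Gaussian errors the same argument applies when $|y_t|\le Y$.

A real analytic $\varphi$ belongs to $\Gev(A,\U)$ once $\delta_0$ is small enough and $A$ large enough. Theorem \ref{thm:main}, with $\Qh_0=\Q_0$ the point mass at $0$, completes the proof. \qed

\end{document}
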